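\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\La{\mathcal L}
\newcommand\Q{\mathcal Q}
\newcommand\T{\mathcal T}
\newcommand\Ent{\mathsf{Ent}}
\newcommand\F{\mathbb F_2}

\title{Datalog Rewriting Or NP-Hardness:\\
A Dichotomy For Rule Templates\\ Under Guarded Value Invention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many ontology languages are given by finitely many \emph{rule templates}: an ontology is any set of rules obtained by filling the templates with predicate names. The tractable languages typically come with a \emph{Datalog calculus}, a fixed Datalog program that reads the ontology, the query and the data as facts and decides entailment. Is there any other way to be tractable, and how hard must a language without a calculus be?

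We prove a dichotomy for all finite sets of constant-free, equality-free templates with \emph{guarded value invention}. This condition restricts only the rules that invent values or derive guards. It covers weakly frontier-guarded templates, as well as frontier-one existential templates combined with arbitrary Datalog templates. Every such language either has a Datalog calculus or is NP-hard in combined complexity, even on one-element databases. The first case holds exactly when its most general resolution proofs have bounded treewidth, and a single algorithm then computes the calculus. Unless P\,=\,NP, Datalog rewriting is therefore the only source of tractability for these languages.

The main difficulty is to obtain NP-hardness rather than a parameterized lower bound, since proofs of large treewidth may be very large and hard to find. Our reduction never constructs them. It shows that they either contain many parallel threads, or allow the required connections to be certified by linear algebra in bounded dimension.
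\end{abstract}

\section{Introduction}

Tuple-generating dependencies (\emph{tgds}) extend Datalog with the ability to invent values. Query answering under tgds is undecidable, and many restrictions have been designed to make it tractable. Marnette \cite{Mar12} showed that several of them lead back to plain Datalog. He proposed Datalog rewriting as the common explanation of tractability, and asked whether bounded treewidth always guarantees a rewriting. For individual sets of rules, this proposal meets three obstacles.

\medskip\noindent{\bf Treewidth of the chase is not sufficient.} Weakly guarded tgds have a chase of finite treewidth on every database, yet their data complexity is \textsc{ExpTime}-complete \cite{CGK13}.

\medskip\noindent{\bf Tractability does not imply rewritability.} Tgds with a polynomial chase can express queries that Datalog cannot express \cite{KMR19}.

\medskip\noindent{\bf Rewritings cannot always be found.} Query answering remains undecidable under the promise that a Datalog rewriting exists \cite{CLT24}.

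\medskip
The picture changes when we classify \emph{languages} instead of individual sets of rules. Consider the templates
\begin{equation}\label{eq:el}
C(x),C(x)\to C(x)\qquad R(x,y),C(y)\to C(x)\qquad C(x)\to\exists y\ R(x,y),C(y)
\end{equation}
where each occurrence of $C$ or $R$ may be replaced, independently, by any unary or binary predicate. They describe the core of the description logic $\mathcal{EL}$. Atomic queries can be answered in this language by one fixed Datalog program, even after adding the role chains $R(x,y),R(y,z)\to R(x,z)$ \cite{Kro11}. Adding instead the template
\begin{equation}\label{eq:inv}
R(x,y),C(x)\to C(y)
\end{equation}
lets information flow towards invented values, as in the \textsc{ExpTime}-complete logic $\mathcal{ELI}$ \cite{BBL08}. Such boundaries have been charted logic by logic (see e.g.\ \cite{KRH13}).

This paper gives one boundary for all finite sets of constant-free, equality-free templates with \emph{guarded value invention} (Definition~\ref{def:gi}). The class contains the examples above, and all their extensions by Datalog templates of any shape and arity. For each language in it, exactly one of the following holds.
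\begin{itemize}
\item {\bf Datalog.} Its most general resolution proofs have bounded treewidth. It then has a Datalog calculus, which can be computed from the templates.
\item {\bf Hardness.} These proofs have unbounded treewidth. It then has no Datalog calculus, and its combined complexity is NP-hard.
\end{itemize}
For these languages, Marnette's question thus has a positive answer, and a converse, once treewidth is measured on resolution proofs.

The closest earlier result is Grohe's theorem \cite{Gro07}. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, it characterizes the tractable recursively enumerable classes of conjunctive queries of bounded arity by the treewidth of their cores. It has been extended to queries under guarded tgds \cite{BDFLP20,Fei21}. These lower bounds search for a query containing a large grid and build an input around it. The cost of the search is not polynomially bounded, so the reductions are only parameterized. For classes of conjunctive queries this is unavoidable: if $\mathrm P\neq\mathrm{NP}$, some are neither tractable nor NP-hard \cite{BG08}. We show that no such intermediate case arises from finitely many templates with guarded value invention. Other classifications \cite{LW17,LS19} concern the data complexity of single ontologies within a fixed description logic.

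\subsection*{Structure and Main Contributions}

Section 2 defines languages and calculi, and lists the classical results that we use.

\medskip\noindent{\bf (1)} In Section 3.1, we represent most general resolution proofs as graphs, and define the \emph{width} of a language.

\medskip\noindent{\bf (2)} In Section 3.2, we compute a Datalog calculus for any language of bounded width, without being given the bound. This part needs no guardedness and rests on standard automata techniques.

\medskip\noindent{\bf (3)} In Sections 4.1 and 4.2, we describe what an ontology can verify about its own proofs under guarded value invention.

\medskip\noindent{\bf (4)} In Sections 4.3 and 4.4, we give two polynomial reductions from \textsc{Clique} and show that, under guarded value invention, one of them applies whenever the width is unbounded. This is the main contribution. The dichotomy follows in Section 4.5.

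\section{Preliminaries}

\noindent{\bf Rules and Queries.} A \emph{tgd} is a rule $B\to H$, where $B$ and $H$ are non-empty lists of relational atoms over variables. There are no constants and no equalities. The \emph{frontier} variables occur in both $B$ and $H$, and the \emph{existential} variables occur only in $H$. A \emph{query} is a non-empty list of atoms, which we treat as a rule without a head. For a finite database $D$, a set $\Sigma$ of tgds and a set $\Q$ of queries, $D\land\Sigma\models\Q$ means that every model of $D$ and $\Sigma$, finite or not, contains a match of some query in $\Q$. Equivalently, some finite chase sequence produces such a match.

\medskip\noindent{\bf Languages.} A \emph{language} $\La$ is a finite set of tgds and queries, called \emph{templates}, with at least one query. Its predicates are called \emph{kinds}. An \emph{input} for $\La$ is a finite triple $(\Sigma,\Q,D)$ over any schema, together with an assignment of a kind of the same arity to each predicate. We require that each member of $\Sigma\cup\Q$ becomes a template when its predicates are replaced by their kinds. The problem $\Ent(\La)$ asks whether a given input satisfies $D\land\Sigma\models\Q$.

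\medskip\noindent{\bf Calculi.} The \emph{encoding} of an input is the following database over a fixed schema. It contains $\mathsf{Tmpl}_r(p_1,\dots,p_b)$ for each member of $\Sigma\cup\Q$ with template $r$ whose atoms have the predicates $p_1,\dots,p_b$. It contains $\mathsf{Fact}_R(p,\bar a)$ for each atom $p(\bar a)\in D$ of kind $R$.

\begin{definition}
A \emph{Datalog calculus} for $\La$ is a Datalog program that derives its 0-ary goal from the encoding of an input iff this input satisfies $D\land\Sigma\models\Q$.
\end{definition}

This notion is modelled on Kr\"otzsch's materialisation calculi \cite{Kro11}. It amounts to one Datalog rewriting for all the ontologies of the language, and it places $\Ent(\La)$ in P.

\medskip\noindent{\bf Guardedness.} A \emph{place} is a kind together with an argument index. Following \cite{CGK13}, the \emph{affected} places form the least set that contains every head place of an existential variable, and every head place of a frontier variable that occurs in the body only at affected places. A body variable is \emph{affected} if all its body occurrences are at affected places.

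\begin{definition}\label{def:gi}
Given a set of kinds called \emph{guard kinds}, a template is \emph{critical} if it has an existential variable or a head atom of guard kind. A language has \emph{guarded value invention} if the guard kinds can be chosen so that every critical template
\begin{itemize}
\item has at most one affected frontier variable, or
\item has a body atom of guard kind containing all its affected frontier variables.
\end{itemize}
\end{definition}

Choosing all kinds as guards gives the weakly frontier-guarded sets \cite{BMRT11}, which include the guarded and the warded sets. Choosing none allows frontier-one existential templates together with arbitrary Datalog templates. In particular, the condition does not make $\Ent(\La)$ decidable.

\medskip\noindent{\bf Classical Tools.} Besides Menger's theorem, we use the following results.
\begin{itemize}
\item[(T1)] The instances of treewidth at most $k$ are the values of terms built from atoms over $k+1$ named \emph{sources}, using union (which glues sources of the same name) and the forgetting of a source name. From $k$ and a monadic second-order (MSO) sentence, one can compute a finite tree automaton accepting the terms whose value satisfies the sentence. In particular, MSO satisfiability on treewidth at most $k$ is decidable \cite{Cou90,CE12}.
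\item[(T2)] From $k$, one can compute a finite set of excluded minors for treewidth at most $k$, and hence an MSO sentence expressing that the treewidth exceeds $k$ \cite{Lag98,AGK08}.
\item[(T3)] Every class of graphs of unbounded treewidth has all grids among its minors \cite{RS86}.
\item[(T4)] For all $c$ and $N$, every sufficiently long sequence of sets of size at most $c$ has a subsequence of length $N$ whose pairwise intersections are all equal \cite{ER60}.
\item[(T5)] Datalog queries have monotone circuits of polynomial size \cite{ACY95}, and \textsc{Clique} does not \cite{Raz85}.
\end{itemize}

\section{Resolution Graphs}

\subsection{Definition and Completeness}

We record a resolution proof as a graph whose nodes are rule applications. Consider a finite directed acyclic multigraph in which every node is reachable from a \emph{root}. The root carries a query template, and every other node carries a tgd template. A \emph{slot} is a node together with one of its body atoms. A slot is either \emph{open}, or it \emph{enters} another node at a specified head atom of the same kind. The arcs of the graph are the slots that are not open.

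A \emph{position} $(p,v)$ is a node $p$ together with a variable $v$ of its template. A slot of $p$ that enters $s$ \emph{links} $(p,v)$ to $(s,w)$ whenever $v$ and $w$ stand at the same argument index of the two atoms. A \emph{value} is a connected component of positions under links. It is a \emph{null} if it contains an existential position.

\begin{definition}
Such a graph is a \emph{proof graph} if every null contains exactly one existential position, and contains no position occurring in an open slot.
\end{definition}

A node with existential variables is an \emph{inventor}. A position in a null is a \emph{null position}, and its \emph{home} is the inventor that holds the existential position of this null.

Following links away from the root always leads to an existential position or to an open slot. Hence every non-null value meets an open slot, and the home of a non-existential null position of $p$ is a proper descendant of $p$. By induction from the sinks, the variable of such a position is affected.

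A proof graph \emph{proves} an input $(\Sigma,\Q,D)$ if we can assign to each node a member of $\Sigma\cup\Q$ with the same template, and to each non-null value an element of $D$, so that:
\begin{itemize}
\item the two atoms of each non-open slot receive the same predicate; and
\item each open slot becomes an atom of $D$.
\end{itemize}

In a most general proof, a rule application is shared only when a null forces this. The next definition expresses in graph form the principle behind single-piece unification \cite{KLMT15}.

\begin{definition}
Two slots entering a node $s$ are \emph{tied} if some closed walk of links starts at an existential position of $s$ by a link of one slot, returns by a link of the other, and avoids this position in between. A proof graph is \emph{prime} if, at every node, any two entering slots are connected by a sequence of ties. The \emph{width} of $\La$ is the supremum of the treewidths of its prime proof graphs, viewed as undirected graphs.
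\end{definition}

In a prime proof graph, only an inventor can be entered by more than one slot.

\begin{lemma}\label{lem:complete}
For every input, the following are equivalent: (1) $D\land\Sigma\models\Q$; (2) some proof graph proves the input; (3) some prime proof graph proves the input.
\end{lemma}

\begin{proof}
Assume (3). Process the nodes from the sinks to the root, and interpret each null by a fresh element when its home is processed. This is a chase sequence that ends with a match of a query, so (1) holds.

Assume (1), and take a finite chase sequence with a match. Use the match as the root and the rule applications as the other nodes. A slot is open if its atom lies in $D$. Otherwise it enters the application that first produced the atom. Discard the unreachable nodes. Linked positions hold the same element, while existential positions hold pairwise distinct elements outside $D$. This gives (2).

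Assume (2), and suppose that primality fails at $s$. Partition the slots entering $s$ into two non-empty sets with no tie between them. Replace $s$ by two copies, one for each set, whose own slots enter the same nodes as before. Every new value projects into an old one. So the result could fail to be a proof graph only if the two copies of an existential position of $s$ lay in one value. A shortest walk between them would project to a tie between the two sets, which is impossible. The new graph proves the same input. It has one more node, but the same number of paths from the root, and this number bounds the number of nodes. Repeating the operation therefore ends with a prime proof graph.
\end{proof}

\subsection{From Bounded Width To Datalog}

Bounded treewidth of runs explains the decidability of many automata models \cite{MP11}, and narrow resolution proofs give Datalog rewritings of warded tgds \cite{BGPS19}. The first half of the next proof follows the same principle. The second half shows that the bound need not be known in advance.

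\begin{theorem}\label{thm:upper}
There is an algorithm that, given any language $\La$, halts iff $\La$ has bounded width, and in that case returns a Datalog calculus for $\La$.
\end{theorem}

\begin{proof}
Suppose first that a bound $w$ on the width is known. For a proof graph $\pi$, identify the two atom occurrences of each non-open slot, and call the resulting classes \emph{names}. Let $I(\pi)$ be the instance whose elements are the nodes, values and names of $\pi$, with the following atoms.
\begin{itemize}
\item Each node with template $r$ gives an atom $\mathsf{Tmpl}_r$ on its names. Each open slot of kind $R$ gives an atom $\mathsf{Fact}_R$ on its name and values.
\item Each node gives an \emph{auxiliary} atom $\mathsf{Node}_r$ that lists the node, its values and its names. Each arc gives an auxiliary binary atom, whose predicate records the body atom and the head atom involved.
\end{itemize}
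Then $\pi$ proves an input iff the non-auxiliary part of $I(\pi)$ maps homomorphically into its encoding. The class of all instances $I(\pi)$ is effectively MSO-definable, since acyclicity, reachability and connectivity under links are.

Each element of $I(\pi)$ occurs at a connected set of nodes. Replacing every node, in the bags of a tree decomposition of $\pi$, by the elements of its $\mathsf{Node}$ atom thus gives a tree decomposition of $I(\pi)$. So there is a computable $k$ such that $I(\pi)$ has treewidth at most $k$ for all prime $\pi$.

Take the bottom-up automaton given by (T1), arranged so that each state $q$ determines the tuple $\bar x_q$ of sources. Translate its transitions for atoms, unions and forgetting into rules
\[
\alpha\to S_q(\bar x_q),\qquad S_{q_1}(\bar x_{q_1}),S_{q_2}(\bar x_{q_2})\to S_q(\bar x_q),\qquad S_{q_1}(\bar x_{q_1})\to S_q(\bar x_q).
\]
Let the accepting states derive the goal, and add rules that make the auxiliary predicates true on all tuples. By induction, $S_q(\bar a)$ is derived iff the value of some term reaching $q$ maps into the encoding so extended, with its sources sent to $\bar a$. By Lemma~\ref{lem:complete}, this program is a calculus.

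It remains to find $w$. Let $\pi$ be prime with at least two nodes. Delete a sink $s$, and declare the slots entering it open. All slots of $s$ were open, so no position of $s$ belonged to a null whose home differs from $s$. These nulls and their links are therefore unchanged, and they do not meet the newly opened slots. The result is a prime proof graph whose treewidth is smaller by at most one.

Hence the treewidths of prime proof graphs form an initial segment of $\mathbb N$. Primality is MSO-definable. By (T1) and (T2), we can thus test, for $w=0,1,2,\dots$, whether some prime proof graph has treewidth exactly $w+1$. A negative answer occurs iff the width is bounded, and the first one gives the width.
\end{proof}

\section{Hardness}

Throughout this section, $\La$ has guarded value invention.

We will build ontologies that label their own proofs and check the labels locally, in the spirit of locally checkable proofs \cite{GS16}. If a given graph has a clique, then a suitable prime proof graph will have an accepted labelling. Its size plays no role. The difficulty lies in the converse. An ontology of polynomial size cannot prescribe this proof graph, so we must extract a clique from an accepted labelling of \emph{any} proof graph. In particular, an inventor cannot see which slots enter it, or how many.

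\subsection{From Guardedness To Forests}

For an inventor $s$, let $X(s)$ be the set of homes of its null frontier positions. Its size is bounded by a constant depending on $\La$. We first arrange the inventors in a forest, much as for greedy derivations \cite{BMRT11}. We write $t\prec s$, and call $t$ \emph{older} than $s$, if $t$ is reached from $s$ by taking predecessors one or more times.

\begin{lemma}\label{lem:forest}
In every proof graph, one can give each inventor $s$ with $X(s)\neq\emptyset$ a \emph{predecessor} in $X(s)$ so that:
\begin{itemize}
\item[(F1)] If $t\neq s$ are homes of head positions of one critical node, then they are comparable, and $t\prec s$ implies $t\in X(s)$.
\item[(F2)] If $t\in X(u)$, then $t\prec u$, and $t\in X(s)$ for every $s$ with $t\prec s\preceq u$.
\end{itemize}
\end{lemma}

\begin{proof}
We proceed from the sinks. Let $p$ be critical. If $p$ has two or more null frontier positions, they all occur in one slot of guard kind. This slot is not open, and it enters a critical node whose head positions include the same homes. So (F1) holds for the frontier positions of $p$, and their homes form a chain. If $p$ is an inventor and this chain is non-empty, take its youngest member as the predecessor of $p$. This gives (F1) at $p$ and the first part of (F2).

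If $t\in X(u)$ is not the predecessor $u'$ of $u$, then $t\in X(u')$ by (F1). Iterating gives the second part of (F2).
\end{proof}

\noindent{\bf Traversals.} A \emph{traversal} of a proof graph is a set of non-open slots, called \emph{active}, that contains every slot entering a non-inventor. Unfolding the graph from the root along the active slots gives a finite tree $\T$. Each node of $\T$ has its own copies of the positions and slots of the original node. A \emph{reference} is a slot of a node of $\T$, active or not, that enters an inventor. We call this inventor its \emph{home}. Homes are always nodes of the original graph.

A traversal is \emph{exact} if every node except the root is entered by exactly one active slot. In that case $\T$ is a spanning tree of the proof graph. Every prime proof graph has an exact traversal.

\medskip\noindent{\bf The Wire Graph.} A traversal defines an undirected graph $U$. Its vertices are the references and the non-existential null positions of $\T$. Its edges join:
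\begin{itemize}
\item[(a)] two null positions linked by a slot that enters a non-inventor;
\item[(b)] a reference and each null position occurring in that slot;
\item[(c)] an active reference and each null frontier position of the node of $\T$ that it enters.
\end{itemize}
The degree of $U$ is bounded by a constant $\Delta\geq1$ depending on $\La$. We write $h(x)$ for the home of a vertex $x$. The ends of an edge either have the same home, or have homes $u$ and $t$ with $t\in X(u)$.

Let $U_t$ be the subgraph induced by the vertices $x$ with $h(x)\succeq t$. An edge \emph{leaves} $U_t$ if exactly one of its ends lies in $U_t$.

\begin{lemma}\label{lem:conn}
For an exact traversal of a prime proof graph, every $U_t$ is connected.
\end{lemma}

\begin{proof}
We use induction, from younger to older inventors. A vertex of $U_t$ whose home is not $t$ lies in $U_s$ for some $s$ with predecessor $t$. The graph $U_s$ is connected and contains the active reference to $s$, which is adjacent to a position with home $t$. So it suffices to connect the vertices with home $t$.

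Consider a link between two non-existential positions with home $t$. Either it is an edge of type (a), or it belongs to a reference $e$ to an inventor $u$ with $t\in X(u)$. In the second case its ends are joined within $U_t$ through $e$, the connected graph $U_u$, and the active reference to $u$. A link to an existential position of $t$ gives an edge of type (b) to a reference to $t$.

It follows that every position with home $t$ is connected in $U_t$ to a reference to $t$, and that tied references to $t$ are connected in $U_t$. Primality concludes the proof.
\end{proof}

\subsection{Local Tests}

Let $\Lambda$ be a finite set of labels. The \emph{neighbourhood} of a node in a labelled proof graph consists of its template, its label and, for each slot, either the word ``open'' or the template, label and head atom at which the slot enters. A \emph{local test} is a set of allowed neighbourhoods. It \emph{accepts} a labelled proof graph if all its neighbourhoods are allowed.

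\begin{lemma}\label{lem:test}
From a local test one can compute, in time polynomial in $|\Lambda|$, an input with a one-element database such that $D\land\Sigma\models\Q$ iff the test accepts some labelled proof graph.
\end{lemma}

\begin{proof}
For each template $r$, label $\lambda$ and head atom $\alpha$ of $r$, take a predicate $[r,\lambda,\alpha]$ with the kind of $\alpha$. For each kind $R$, take a predicate $[R]$ of that kind, and put $[R](a,\dots,a)$ in $D$. An allowed neighbourhood with template $r$ and label $\lambda$ gives one member of $\Sigma\cup\Q$. Its head atoms $\alpha$ get the predicates $[r,\lambda,\alpha]$. Its open slots get the predicates $[R]$, and its other slots get the predicates of the head atoms that they enter. A proof graph proves this input iff it has an accepted labelling, and Lemma~\ref{lem:complete} applies.
\end{proof}

Fix an instance $(G,k)$ of \textsc{Clique}, where $G$ is a simple graph with $n$ vertices and $3\le k\le n$. Put $m=\binom k2$. Our labels will consist of a constant number of fields of $O(\log n)$ bits, so that $|\Lambda|$ is polynomial in $n$.

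Each label says which slots are open or active, at which templates and head atoms they enter, and which positions are null. The test checks that the active slots form a traversal. It also checks that a position is declared null iff it is existential or linked by a slot of its node to a position declared null. The following four devices are then available.

\medskip\noindent{\bf Data on the Wire Graph.} A label stores data for the positions and slots of its node, and for the edges of $U$ arising from these slots. A condition on an edge and its ends, or on a vertex and its incident edges, involves only a node of $\T$ and its parent. It can therefore be tested. For an exact traversal, all these data can be chosen independently.

\medskip\noindent{\bf Data at Homes.} An inventor may hold a record of $O(\log n)$ bits. Every reference sees this record. By copying it along links, we also make it available at every position with this home.

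\medskip\noindent{\bf Products.} Suppose that each inventor $s$ holds an element $g(s)$ of a monoid of polynomial size. If $s=s_0,s_1,\dots,s_l=t$ is a sequence of predecessors, put
\[
g(s,t)=g(s_0)\,g(s_1)\cdots g(s_{l-1}),\qquad\text{so that } g(s,s)=1.
\]
Every critical node stores a table which says, for any two of its null head positions, how their homes compare and what the product between them is. The proof of Lemma~\ref{lem:forest} shows how to test this table. The entries for frontier positions are trivial or are copied through the slot of guard kind. At an inventor $s$, they identify the predecessor $s'$, and the remaining entries are $g(s,t)=g(s)g(s',t)$.

Hence each edge $f$ of $U$, whose ends have homes $s\succeq t$, can store its \emph{product} $g(f)=g(s,t)$. This value is correct in every accepted labelling.

\medskip\noindent{\bf Terminals.} Some items are designated as \emph{terminals}. They will be vertices of $U$ in Section 4.3, and nodes of $\T$ in Section 4.4. Each label stores the number of terminals met before and after its subtree in a depth-first visit of $\T$. With these counters, the test ensures that there are exactly $m$ terminals, numbered in the order of the visit.

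We identify these numbers with the pairs $i<j$ in $\{1,\dots,k\}$. The terminal $(i,j)$ \emph{proposes} a vertex of $G$ for $i$ and a vertex of $G$ for $j$, and the test requires these two vertices to be adjacent. The edges of $G$ are used nowhere else.

\medskip
If, for every $i$, all proposals for $i$ agree, then $G$ has a $k$-clique. The next two sections enforce this agreement in two different ways.

\subsection{From Bundles To Hardness}

\begin{definition}
A \emph{$k$-bundle} in an exact traversal of a prime proof graph consists of inventors $t_1\succ\dots\succ t_k$ and $k^2$ vertex-disjoint paths of $U$, each from a vertex of $U_{t_1}$ to a vertex outside $U_{t_k}$, such that no edge of these paths leaves two of the graphs $U_{t_i}$. We say that $\La$ \emph{has a $k$-bundle} if some such traversal contains one.
\end{definition}

For example, take the templates (\ref{eq:el}) and (\ref{eq:inv}) with the query $C(x)$. The first template can split the query into many branches about the same null. Using (\ref{eq:inv}), each branch can then walk along the chain of older nulls. This gives $k$-bundles for all $k$.

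\begin{proposition}\label{prop:bundle}
If $\La$ has guarded value invention and has a $k$-bundle for every $k$, then $\Ent(\La)$ is NP-hard.
\end{proposition}

\begin{proof}
Each inventor $s$ holds a word $g(s)$, which is either empty or a single vertex of $G$. We use the monoid of words in which all words of length at least two are identified. For a vertex $x$ of $U$, let $w(x)$ be the full word $g(s_0)g(s_1)\cdots$, where $s_0=h(x),s_1,\dots$ is the maximal sequence of predecessors. This word is not stored. The test imposes the following conditions.
\begin{itemize}
\item[(A1)] The edges with empty product carry a flow modulo $m$. Its net outflow is $1$ at each terminal and $0$ at every other vertex.
\item[(A2)] Some edges are \emph{marked}. Each end of a marked edge carries one \emph{claim} $(i,j,v,v',a)$, with a \emph{counter} $a\in\{0,\dots,k\}$. The terminal $(i,j)$, with proposals $v$ and $v'$, carries $(i,j,v,v',0)$ and meets exactly one marked edge. Every other vertex meets zero or two marked edges, or meets one and has counter $k$.
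\item[(A3)] The ends of a marked edge $f$ agree on $(i,j,v,v')$. Either $g(f)$ is empty and their counters are equal, or $g(f)$ is a letter $u$, the end with the younger home has counter $a-1$, and the other end has counter $a$. In the second case, $a=i$ implies $u=v$, and $a=j$ implies $u=v'$.
\end{itemize}

\noindent{\bf Fact 1.} \emph{If a labelled proof graph is accepted, then $G$ has a $k$-clique.}

By (A1), each connected component formed by the edges with empty product contains a multiple of $m$ terminals. So all terminals lie in one component, and they all have the same word $w$.

Call a claim $(i,j,v,v',a)$ \emph{true} at $x$ if, for each $(l,u)\in\{(i,v),(j,v')\}$ with $l>a$, the $(l-a)$-th letter of $w(x)$ exists and equals $u$. By (A3), the claims at the two ends of a marked edge are both true or both false. By (A2), the marked path starting at the terminal $(i,j)$ ends at a vertex with counter $k$: it cannot end at another terminal, since that terminal has a different pair. A claim with counter $k$ is true. So the terminal $(i,j)$ proposes the $i$-th and $j$-th letters of $w$, and all proposals agree.

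\medskip\noindent{\bf Fact 2.} \emph{If $v_1,\dots,v_k$ is a clique, then some labelled proof graph is accepted.}

Take a $k$-bundle. Put $g(t_i)=v_i$, and let all other inventors hold the empty word. Mark $m$ paths of the bundle and make their first vertices the terminals. The terminal that receives the number $(i,j)$ proposes $v_i$ and $v_j$. Give each vertex $x$ of its path the claim $(i,j,v_i,v_j,k-|w(x)|)$.

The product of an edge contains the letter of $t_i$ iff this edge leaves $U_{t_i}$. Hence (A2) and (A3) hold. The terminals lie in $U_{t_1}$, which is connected by Lemma~\ref{lem:conn} and whose edges have empty product. Since the required outflows sum to $0$ modulo $m$, the flow in (A1) exists.

\medskip
Lemma~\ref{lem:test} turns this test into a polynomial reduction from \textsc{Clique}.
\end{proof}

\subsection{From Grids To Hardness}

Large treewidth does not require large bundles. For instance, a single branch of a proof may move two pointers along one chain of nulls, a large distance apart. Only a few paths run along the chain, but the proof graph winds into a grid.

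To use such a grid, we must pass messages from one reference of an inventor to another, and we must certify that the second reference exists. The certificate will be a path of $U$ between the two references. Many of these paths may overlap, but in the absence of bundles they have few degrees of freedom.

We identify sets of edges with vectors over $\F$. Let $E_s$ be the set of edges of $U$ with at least one end in $U_s$.

\begin{lemma}\label{lem:dim}
For every $k_0\geq1$ there is an $M$ with the following property. Consider an exact traversal of a prime proof graph with no $k_0$-bundle. For each inventor $t$ and each $j\in\{1,2,3,4\}$, let two references to $t$ be given, possibly equal. Then they can be joined by paths $\varphi_{t,j}$ in $U_t$ such that, for every inventor $s$, the space
\[
V_s=\mathrm{span}\,\{\varphi_{t,j}\cap E_s \mid t\preceq s,\ 1\le j\le 4\}
\]
has dimension at most $M$.
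\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conn}, we can choose spanning trees $S_t$ of the graphs $U_t$, from younger to older inventors, so that $S_s\subseteq S_t$ whenever $s\succeq t$. Let $\varphi_{t,j}$ be the path in $S_t$ between the given references.

Put $N=k_0+\Delta k_0^2$, and suppose that $\dim V_s$ is large. Choose many independent generators of $V_s$, at most one for each inventor. These inventors form a chain. By (T4), we can retain $N$ of them,
\[
s\succeq u_1\succ u_2\succ\dots\succ u_N,
\]
so that the sets $X(u_a)$ have a common pairwise intersection $C$. The dimension needed for this depends only on $k_0$ and $\La$. Let $\varphi_1,\dots,\varphi_N$ be the corresponding paths. They all lie in the tree $S=S_{u_N}$, and their restrictions to $E_s$ are independent.

If an edge leaves $U_{u_a}$, then its older home belongs to $X(u_a)$ by (F2). So an edge that leaves two of these graphs has its older home in $C\subseteq X(u_N)$, and it is not an edge of $U_{u_N}$. No edge of $S$ therefore leaves two of them.

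Let $A$ be the vertex set of $U_{u_1}$, and let $B$ be the set of vertices of $S$ outside $U_{u_{k_0}}$. As there is no $k_0$-bundle, $S$ does not contain $k_0^2$ disjoint paths from $A$ to $B$. By Menger's theorem, fewer than $k_0^2$ vertices meet all such paths. Let $Z$ be the set of edges of $S$ incident with these vertices. Then $|Z|<\Delta k_0^2$, and no component of $S-Z$ meets both $A$ and $B$.

The $\Delta k_0^2$ paths $\varphi_a$ with $a>k_0$ have their ends in $B$. Some non-empty subfamily of them has a sum $\psi$ that vanishes on $Z$. In a component of $S-Z$ that meets $A$, every vertex has even degree in $\psi$. This component is a tree, so $\psi$ contains none of its edges. Every edge of $S$ in $E_s$ has an end in $A$, and thus lies in $Z$ or in such a component. Hence $\psi\cap E_s=\emptyset$, which contradicts independence.
\end{proof}

We now turn this bound into a local test. Suppose that each inventor has four \emph{channels}, and that each reference $e$ carries four bits $\beta_1(e),\dots,\beta_4(e)$. Call the bits \emph{balanced} if, for every inventor $t$ and every $j$, an even number of references $e$ to $t$ have $\beta_j(e)=1$.

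\begin{lemma}\label{lem:parity}
For every $k_0\geq1$ there are local conditions, on label fields of constant size, such that:
\begin{itemize}
\item[(1)] In any proof graph and traversal, if the conditions hold, then the bits are balanced.
\item[(2)] In an exact traversal of a prime proof graph with no $k_0$-bundle, the conditions can be met whenever each channel of each inventor has zero or two references with bit $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $M$ from Lemma~\ref{lem:dim}. Each inventor $s$ holds a linear map $A_s:\F^M\to\F^M$ and four vectors $b_{s,j}\in\F^M$, whose span we denote by $W_s$. Put $g(s)=(A_s,W_s)$, in the finite monoid with multiplication
\[
(A,W)(A',W')=(AA',\,W+AW').
\]
Write $g(s,t)=(A_{s,t},W_{s,t})$. Then $W_{s,t}$ is spanned by the vectors $A_{s,u}b_{u,j}$ with $t\prec u\preceq s$.

For an edge $f$ of $U$, let $s_f\succeq t_f$ be the homes of its ends. The edge stores a linear form $\ell_f$ on $\F^M$. For a vertex $x$, define the linear form
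\[
\partial_x=\sum_{f\ni x}\ell_f\circ A_{s_f,h(x)}.
\]
Each map $A_{s_f,h(x)}$ is the identity or is part of the product $g(f)$, so $\partial_x$ is locally known. Put $\beta_j(x)=0$ when $x$ is a position. For all $x$, $j$ and $f$, we require:
\begin{itemize}
\item[(B1)] $\partial_x(b_{h(x),j})=\beta_j(x)$;
\item[(B2)] $\partial_x\circ A_{h(x)}=0$;
\item[(B3)] $\ell_f$ vanishes on $W_{s_f,t_f}$.
\end{itemize}

To prove (1), fix $t$ and $j$. For $s\succeq t$, put $y_s=A_{s,t}b_{t,j}$. For $f\in E_t$, put $\varphi(f)=\ell_f(y_{s_f})$. If $f$ leaves $U_t$, then $t_f\prec t\preceq s_f$, so $y_{s_f}\in W_{s_f,t_f}$, and $\varphi(f)=0$ by (B3). For a vertex $x$ of $U_t$, we have
\[
\sum_{f\ni x}\varphi(f)=\partial_x(y_{h(x)}).
\]
If $h(x)=t$, this equals $\beta_j(x)$ by (B1). Otherwise $y_{h(x)}$ lies in the image of $A_{h(x)}$, and the sum is $0$ by (B2). Add these equations over all vertices of $U_t$. Each edge of $U_t$ is counted twice, so $\sum_{h(x)=t}\beta_j(x)=0$.

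To prove (2), apply Lemma~\ref{lem:dim} to the pairs of references with bit $1$, using an empty path for each unused channel. Choose an injective linear map $\iota_s:V_s\to\F^M$ and a linear left inverse $\rho_s$. If $s$ has predecessor $s'$, restriction to $E_s$ maps $V_{s'}$ into $V_s$. Define
\[
A_s(y)=\iota_s\big(\rho_{s'}(y)\cap E_s\big),\qquad b_{s,j}=\iota_s(\varphi_{s,j}),\qquad \ell_f(y)=1\ \text{ iff }\ f\in\rho_{s_f}(y).
\]
If $s$ has no predecessor, put $A_s=0$.

Then $\partial_x(y)$ is the parity of the degree of $x$ in $\rho_{h(x)}(y)$, which gives (B1). Condition (B2) holds because a path $\varphi_{t,j}$ with $t\prec h(x)$ does not end at $x$. Condition (B3) holds because a path $\varphi_{u,j}$ with $t_f\prec u\preceq s_f$ stays in $U_u$, and so avoids $f$.
\end{proof}

\begin{proposition}\label{prop:grid}
If $\La$ has guarded value invention and unbounded width, and has no $k_0$-bundle for some $k_0$, then $\Ent(\La)$ is NP-hard.
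\end{proposition}

\begin{proof}
The terminals are now nodes of $\T$. For each $i\le k$, list in a fixed order the $k-1$ terminal numbers that involve $i$. An \emph{$i$-connection} goes from each number in this list to the next. Each terminal is thus the start of at most two connections and the end of at most two.

A \emph{message} is a pair $(\gamma,v)$, where $\gamma$ is a connection and $v$ is a vertex of $G$. For each $i$-connection $\gamma$ that starts or ends at it, a terminal \emph{emits} $(\gamma,v)$, where $v$ is its proposal for $i$. We view sets of messages as vectors over $\F$.

Each non-open slot $e$ carries a set $\mu(e)$ of at most four messages. Each channel $j$ of an inventor $s$ holds a set $\mu_{s,j}$ of at most one message. For a node $p$ of $\T$, let $d(p)$ be the sum of the messages that $p$ emits and the messages on the slots of $p$. The test imposes the conditions of Lemma~\ref{lem:parity}, together with:
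\begin{itemize}
\item[(C1)] $d(\text{root})=0$, and $\mu(e)=d(p)$ whenever $e$ enters a non-inventor $p$.
\item[(C2)] For each reference $e$ to an inventor $s$,
\[
\sum_{j=1}^4\beta_j(e)\,\mu_{s,j}=
\begin{cases}\mu(e)+d(s)&\text{if $e$ is active,}\\ \mu(e)&\text{otherwise.}\end{cases}
\]
\end{itemize}
Here $d(s)$ is read from the label of $s$.

\medskip\noindent{\bf Fact 3.} \emph{If a labelled proof graph is accepted, then $G$ has a $k$-clique.}

The sum of all emitted messages equals $\sum_p d(p)+\sum_e\mu(e)$, where $p$ and $e$ range over the nodes and non-open slots of $\T$. Every node of $\T$ except the root is entered by exactly one active slot. By (C1) and (C2), the sum therefore equals
\[
\sum_{s}\sum_{j=1}^4\Big(\sum_{e\,:\,h(e)=s}\beta_j(e)\Big)\mu_{s,j},
\]
which is $0$ by Lemma~\ref{lem:parity}(1). Exactly two terminals emit a message for a given connection, so they emit the same message. Hence all proposals for each $i$ agree.

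\medskip\noindent{\bf Fact 4.} \emph{If $v_1,\dots,v_k$ is a clique, then some labelled proof graph is accepted.}

By (T3), some prime proof graph has an $m\times m$ grid minor, with branch sets $B_{ab}$. Fix an exact traversal, and choose one terminal in each $B_{aa}$. The depth-first visit assigns their numbers. The terminal $(i,j)$ proposes $v_i$ and $v_j$.

Consider an $i$-connection $\gamma$ from the terminal in $B_{aa}$ to the terminal in $B_{bb}$. Route it along a simple undirected path of slots inside the union of row $a$ and column $b$. Put the message $(\gamma,v_i)$ on the slots of this path. Each row and each column is used by at most two connections, so each node lies on at most four paths. Condition (C1) holds, because a non-inventor other than the root is entered by a single slot.

At an inventor $s$, give a separate channel to each path that contains $s$, and define the bits by (C2). For one such path, the following three numbers sum to two: its slots entering $s$, its slots belonging to $s$, and its emissions at $s$.
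\begin{itemize}
\item If its message is not in $d(s)$, it uses zero or two entering slots, and these get the bit $1$.
\item If its message is in $d(s)$, it uses one entering slot. The bit $1$ then goes to this slot and to the active reference, or to neither if they coincide.
\end{itemize}
Each channel thus has zero or two references with bit $1$, and Lemma~\ref{lem:parity}(2) completes the labelling.

\medskip
Since $k_0$ depends only on $\La$, the number of labels is polynomial in $n$. Lemma~\ref{lem:test} gives a polynomial reduction from \textsc{Clique}.
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:main}
Let $\La$ be a finite set of constant-free, equality-free templates with guarded value invention.
\begin{itemize}
\item[(1)] If $\La$ has bounded width, then it has a Datalog calculus, and $\Ent(\La)$ is in P.
\item[(2)] Otherwise $\La$ has no Datalog calculus, and $\Ent(\La)$ is NP-hard under polynomial many-one reductions, even for one-element databases.
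\end{itemize}
\end{theorem}

\begin{proof}
Point (1) follows from Theorem~\ref{thm:upper}. If the width is unbounded, then Proposition~\ref{prop:bundle} or Proposition~\ref{prop:grid} applies. Both use the one-element databases of Lemma~\ref{lem:test}.

In both reductions, the edges of $G$ serve only to require that the proposals of a terminal be adjacent. For fixed $n$ and $k$, the presence of each atom in the encoding of the input is therefore a monotone function of the edges of $G$, given by a formula of polynomial size. A Datalog calculus would yield monotone circuits of polynomial size for \textsc{Clique}, contradicting (T5).
\end{proof}

\begin{corollary}
For languages with guarded value invention, the following hold.
\begin{itemize}
\item A Datalog calculus exists iff the width is bounded, and a single algorithm computes one whenever it exists.
\item If $\mathrm P\neq\mathrm{NP}$, then $\Ent(\La)$ is in P iff $\La$ has a Datalog calculus.
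\item Every problem $\Ent(\La)$ is in P or is NP-hard.
\end{itemize}
\end{corollary}

\section{Conclusion and Future Work}

The results bear on two goals of \cite{Mar12}.

\medskip\noindent{\bf One Paradigm of Tractability.} Unless $\mathrm P=\mathrm{NP}$, a finite set of templates with guarded value invention is tractable only when it reduces to Datalog, and the treewidth of resolution proofs marks the boundary. We have not proved the hardness half for unrestricted value invention. There, an invented value can depend on an older one along many unrelated routes, and the products of Section 4.2 are no longer available. Templates with equalities are also left open. Finally, we do not know whether NP-hardness can be strengthened to \textsc{PSpace}-hardness in Theorem~\ref{thm:main}.

\medskip\noindent{\bf One Rewriting Algorithm.} Within the same class, a calculus can be derived mechanically from the templates whenever one exists. The algorithm does not halt on the hard languages, and its output is likely to be very large. It would be useful to identify families of templates for which bounded width is decidable, and to extract small calculi directly from the prime proof graphs.

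\end{document}
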